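# Tight Bounds for Penalty-Preserving Approximation of Minimum Power Cover with Submodular Penalty and Coplanar Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the minimum power cover problem with submodular penalty (SPMPC), where a sensor of radius $r$ consumes power $r^\alpha$ and the penalty is monotone and given by a value oracle. A $(\lambda,1+\delta)$-algorithm, $0\le\delta\le1$, has expected cost at most $\lambda$ times the power plus $1+\delta$ times the penalty of any solution. On the plane we give a polynomial time $(O(1),1)$-algorithm whose constant is independent of $\alpha$, and we show that this independence ends at the plane. Suppose that the sensors stay on the plane and the users may be lifted above it, even by only $\alpha^{-1/4}$ times their distance to the sensors. Then the best $\lambda$ attainable with subexponentially many queries is $\Theta(1+\log\min\{\alpha,1/\delta\})$. For arbitrary positions in a fixed dimension $d\ge8$ and $\delta=0$, it is $(\log\alpha)^{2-o(1)}$ as $\alpha\to\infty$.

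**Keywords:** power cover; submodular function; Lagrangian multiplier preserving algorithm; lower bound

## 1. Introduction

In the minimum power cover problem, each of $m$ sensors chooses a radius $r$ and pays $r^\alpha$, where $\alpha\ge1$. The resulting disks must cover $n$ users at the least total cost. Charikar and Panigrahy [1] gave a primal dual algorithm whose ratio is constant for fixed $\alpha$. Chan et al. [2], building on Varadarajan [3], rounded the linear program for weighted disk cover within an absolute constant.

In the SPMPC problem, a set of users may be left uncovered for a submodular penalty. Liu et al. [4] obtained the ratio $3^\alpha+1$. Dai [5] presented the ratio $O(\alpha)$ on the plane, using the relaxed independent sets of [6]. Li et al. [7], extending Geunes et al. [8], handled submodular penalties in general covering problems by threshold rounding. Together with [2], their method already gives a constant ratio on the plane, and more precisely an $(O(\log(2/\delta)),1+\delta)$-algorithm. This bound diverges as $\delta\to0$.

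The case $\delta=0$ is the strongest form of the guarantee. Running a $(\lambda,1)$-algorithm with the penalty multiplied by $\lambda$ gives
$$\text{power}+\lambda\cdot\text{penalty}\le\lambda\cdot OPT,$$
which is the Lagrangian multiplier preserving property used by Jain and Vazirani [9]. We determine how far the dependence on $\alpha$ in [5] can be reduced when this property is required. For monotone penalties and large $\alpha$, our bounds on $\lambda$ are as follows. The lower bounds hold for all randomized algorithms with subexponentially many value queries.

| Positions | Lower bound | Upper bound |
|---|---|---|
| Sensors and users on the plane | $2$ | $O(1)$ |
| Sensors on a plane, users in $\mathbb R^3$ | $\Omega(\log\alpha)$ | $O(\log\alpha)$ |
| Arbitrary in $\mathbb R^d$, $d\ge8$ fixed | $\Omega((\log\alpha/\log\log\alpha)^2)$ | $O(\log^2\alpha)$ |

In the second row we also determine the order of the whole trade-off with $\delta$. The logarithm is caused by submodularity, since a constant suffices there for linear penalties.

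Several tools come from earlier work. Our use of dyadic cubes follows the theory of Hausdorff capacities [10], and separated groups of points are used as in [11]. The hidden penalties are sums of functions of the type introduced by Svitkina and Fleischer [12]. Turning a fractional gap into a query lower bound follows Vondrák [13] and Ene et al. [14]; Elmachtoub et al. [15] recently did this for submodular facility location. Lemma 9 is a variant of the construction of Pach and Tardos [16].

Section 2 fixes the notation and Section 3 reviews threshold rounding. Section 4 gives the algorithm, Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Preliminary

An instance consists of a set $U$ of $n$ users and a set $S$ of $m$ sensors in $\mathbb R^d$, and a monotone submodular function $\pi:2^U\to\mathbb R_+$ with $\pi(\emptyset)=0$. It is *planar* if $d=2$. It has *coplanar sensors* if $d=3$ and every sensor has third coordinate zero. Constants hidden in $O(\cdot)$ depend only on $d$. As usual for this problem, we assume exact arithmetic on distances and their powers.

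A *ball* $D$ is closed and centered at a sensor. It has radius $r(D)$, power $p(D)=r(D)^\alpha$ and user set $U(D)$. A solution $(F,R)$ is a family $F$ of balls together with the set $R$ of users that it leaves uncovered. Its cost is $p(F)+\pi(R)$, where $p(F)=\sum_{D\in F}p(D)$. Among concentric balls only the largest need be kept. Users located at sensors are covered for free and are deleted, so each user $u$ has distance $r_u>0$ to its nearest sensor.

A *$(\lambda,1+\delta)$-algorithm* returns $(F,R)$ such that, for every solution $(F^*,R^*)$,
$$\mathbb E[p(F)+\pi(R)]\le\lambda\,p(F^*)+(1+\delta)\,\pi(R^*).$$

Let $\mathcal D$ be the set of at most $mn$ balls with a user on the boundary. For $x\in\mathbb R_+^{\mathcal D}$, write
$$p(x)=\sum_Dp(D)x_D,\qquad f_x(u)=\sum_{D:u\in U(D)}x_D.$$
We use the relaxation of [5] with a reweighted objective:
$$\begin{aligned}\min\quad&\lambda\,p(x)+(1+\delta)\sum_{T\subseteq U}\pi(T)z_T\\ \text{s.t.}\quad&f_x(u)+\sum_{T:u\in T}z_T\ge1,\quad\forall u\in U,\\&x,z\ge0.\end{aligned}\tag{1}$$
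Its value is at most $\lambda p(F^*)+(1+\delta)\pi(R^*)$. It can be solved in polynomial time by the ellipsoid method, because its dual is separated by submodular minimization.

**Lemma 1** ([2,17]). *Suppose that $M$ balls have weights $x_D\ge0$, and each user of a set $A$ lies in balls of total weight at least $1$. In randomized polynomial time we can cover $A$ with expected power at most $K\sum_Dp(D)x_D$. Here $K=O(1)$ for coplanar sensors, and $K=O(\log 2M)$ in every fixed dimension.*

**Proof.** For coplanar sensors, the map $u\mapsto(u_1,u_2,|u|^2)$ turns balls into halfspaces of $\mathbb R^3$. By [2], fractional covers by weighted halfspaces of $\mathbb R^3$ can be rounded within an absolute constant. In general, $u\mapsto(u,|u|^2)$ turns balls into halfspaces of $\mathbb R^{d+1}$, so the users have $O(M^{d+1})$ different membership patterns. Relative to the fractional cost, the greedy algorithm loses at most one plus the logarithm of this number [17]. $\square$

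We do not use the bound of $t-1$ disks per user in Lemma 1 of [5], which fails as stated for $t=7$. Take unit disks centered at a user and at the vertices of a regular hexagon of side $0.9$ around it. All seven contain the user, although their centers are more than $2\sin(180^\circ/7)\approx0.868$ apart.

## 3. Overview of the Threshold Rounding of [7]

The method solves (1), draws a threshold $\theta$, and covers the users with $f_x(u)>\theta$. The penalty is controlled by a standard fact.

**Lemma 2.** *If $(x,z)$ is feasible for (1), then $\int_0^1\pi(\{u:f_x(u)\le\theta\})\,d\theta\le\sum_T\pi(T)z_T$.*

**Proof.** Let $w=\sum_Tz_T\mathbf 1_T$. Then $\{f_x\le\theta\}\subseteq\{w\ge1-\theta\}$. By monotonicity, the integral is at most the Lovász extension $\hat\pi(w)=\int_0^\infty\pi(\{w\ge\tau\})\,d\tau$. This extension is convex and positively homogeneous [18], so $\hat\pi(w)\le\sum_T\pi(T)z_T$. $\square$

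Suppose that the sensors are coplanar and $\delta>0$. Draw $\theta$ uniformly from $(\delta/(1+\delta),1)$ and apply Lemma 1 to $x/\theta$. The density of $\theta$ is $1+\delta$, so we obtain a $(\lambda,1+\delta)$-algorithm with
$$\lambda=(1+\delta)K\ln(1+1/\delta).\tag{2}$$

For a linear penalty, small thresholds can be avoided. Cover $\{f_x>1/2\}$ by Lemma 1, and also take each ball independently with probability $\min\{1,2x_D\}$. A user with $f_x(u)\le1/2$ is missed with probability at most $e^{-2f_x(u)}\le1-f_x(u)$. This gives a $(2K+2,1)$-algorithm. A submodular penalty is not determined by the individual probabilities of being missed, so the next section treats all thresholds together.

## 4. A Penalty-Preserving Algorithm

A *scheme* for a function $f:U\to\mathbb R_+$ is a polynomial time procedure that, given $\theta>0$, returns a family $F_\theta$ of balls covering $\{f>\theta\}$. Its *cost* is $\int_0^\infty\mathbb E\,p(F_\theta)\,d\theta$. A scheme for $f$ is also a scheme for any smaller function.

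The algorithm has three stages. It solves (1), builds a scheme for $f_x$ of cost at most $\lambda p(x)$, and applies the scheme at a random threshold.

> **Algorithm 1** Penalty-Preserving Rounding
>
> **Input:** An instance $(U,S,\alpha,\pi)$. **Output:** $(F,R)$.
>
> 1. Solve (1) with $\delta=0$ and the value of $\lambda$ in Theorem 1.
> 2. Build a scheme for $f_x$ by Lemma 4. In each block, use Lemma 5 if the instance is planar, and Lemma 6 otherwise.
> 3. Draw $\theta$ uniformly from $(0,1)$. Output $F=F_\theta$ and its set $R$ of uncovered users.

For $T\subseteq U$, let $b(T)$ be the least power of a single ball containing $T$. A family of sets is *laminar* if any two members are disjoint or nested.

**Lemma 3.** *(a) Schemes for $f_1,\dots,f_k$ of total cost $C$ give a scheme for $\max_if_i$ of cost at most $C$, and one for $\sum_if_i$ of cost at most $kC$.*

*(b) For a laminar family with weights $y_T\ge0$, the function $f=\sum_Ty_T\mathbf 1_T$ has a deterministic scheme of cost at most $\sum_Ty_Tb(T)$.*

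**Proof.** For (a), run all the schemes at $\theta$, or at $\theta/k$, respectively.

For (b), let $a_T$ be the total weight of the members strictly containing $T$. Take a cheapest ball containing $T$ whenever $\theta\in[a_T,a_T+y_T)$. The members containing a user $u$ form a chain, and their intervals partition $[0,f(u))$. Hence $u$ is covered whenever $f(u)>\theta$. $\square$

The *scale* of a user $u$ is the power of two $L$ with $L\le r_u<2L$. A *block* $X$ consists of the users of scale $L$ in one half-open dyadic cube of side $L/16$. A ball $D$ containing $u$ is *large* for $u$ if $r(D)\ge2r_u$, and *small* for $u$ otherwise. Let $\mathcal D_X$ be the set of balls in $\mathcal D$ that are small for some user of $X$. Then
$$L\le r(D)<4L,\quad\forall D\in\mathcal D_X.\tag{3}$$
Put $f_X=\sum_{D\in\mathcal D_X}x_D\mathbf 1_{U(D)\cap X}$ and $p_X=\sum_{D\in\mathcal D_X}p(D)x_D$.

**Lemma 4.** *If every $f_X$ has a scheme of cost at most $\beta p_X$, then $f_x$ has a scheme of cost $O(1+\beta)\,p(x)$.*

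**Proof.** Write $f_x=f'+f''$, where $f'(u)$ is the weight of the balls that are large for $u$.

For a ball $D$ of radius $r$, consider the dyadic cubes of diameter in $(r/4,r/2]$ containing a user for which $D$ is large. There are $O(1)$ of them. Each such cube $Q$ contains a user within distance $r/2$ of a sensor, so $b(Q\cap U)\le p(D)$. Add $x_D$ to the weight of each of these sets $Q\cap U$. Dyadic cubes are laminar, so Lemma 3(b) gives a scheme for $f'$ of cost $O(p(x))$.

By (3), each ball belongs to $\mathcal D_X$ for $O(1)$ blocks, so $\sum_Xp_X=O(p(x))$. Since $f''\le\max_Xf_X$, Lemma 3(a) completes the proof. $\square$

The next lemma is where the dependence on $\alpha$ disappears. We divide the users into bands and each band into parts. A disk meets only $O(1+h)$ relevant parts in a band whose parts are about $2^h$ or more times cheaper than the disk.

**Lemma 5.** *In a planar instance, $f_X$ has a deterministic scheme of cost $O(p_X)$.*

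**Proof.** Group the centers of $\mathcal D_X$ by the dyadic squares of side $L/16$. By (3), there are $O(1)$ groups. For each group $P$ we construct two partitions of $X$ with the following property: for every $D\in\mathcal D_X$ centered in $P$, the set $U(D)\cap X$ is covered by parts $T$ with $\sum b(T)=O(p(D))$. Adding $x_D$ to the weights of these parts and applying Lemma 3 to the $O(1)$ partitions then proves the lemma.

*Bands.* Choose coordinates so that some user of $X$ lies vertically above some sensor of $P$. Their distance is at least $L$, and $X$ and $P$ have diameters less than $L/8$. Thus $|u_1-s_1|<L/4$ and $u_2>s_2$ for all $u\in X$ and $s\in P$.

Let $\varepsilon=1/\alpha$. For each integer power $\rho$ of $1+\varepsilon$, the *band* of $\rho$ is
$$\{u\in X:\rho\le\operatorname{dist}(u,P)<(1+\varepsilon)\rho\}.$$
A nonempty band has $\rho>L/2$. Fix one and temporarily rescale so that $\rho=1$. On the interval spanned by the first coordinates of its users, define
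$$\varphi_s(\xi)=s_2+\sqrt{1-(\xi-s_1)^2},\quad s\in P.$$
For $|a|\le1/2$ and $y\ge1$, the derivative of $\sqrt{y^2-a^2}$ with respect to $y$ lies in $[1,2]$. Hence every user $u$ of the band satisfies
$$0\le|u-s|-1\le u_2-\varphi_s(u_1)\le2(|u-s|-1).$$

Let $t(u)\in P$ maximize $\varphi_t(u_1)$, with ties broken by a fixed order, and put
$$g_s(u)=\varphi_{t(u)}(u_1)-\varphi_s(u_1)\ge0.$$
Since $0\le u_2-\varphi_{t(u)}(u_1)\le2\varepsilon$, we have
$$|u-s|\le1+2\varepsilon+g_s(u),\qquad g_s(u)\le2(|u-s|-1).\tag{4}$$

The semicircle is strictly concave, so $\varphi_t-\varphi_s$ is nondecreasing if $s_1\le t_1$, and strictly increasing if $s_1<t_1$. It follows that $t(u)_1$ is nondecreasing in $u_1$. It also follows that if $v_1\le u_1$ and $s_1\le t(v)_1$, then
$$g_s(u)=g_{t(v)}(u)+(\varphi_{t(v)}-\varphi_s)(u_1)\ge g_{t(v)}(u)+g_s(v).\tag{5}$$

*Parts.* Scan the band from left to right. If $v$ is the first user of the current part, start a new part at the next user $u$ with $g_{t(v)}(u)>\varepsilon$. By (4), the part starting at $v$ lies within distance $1+3\varepsilon$ of $t(v)$. In the original scale, every part $T$ therefore has $b(T)\le e^3\rho^\alpha$. The parts of all the bands form the first partition. Scanning from right to left gives the second.

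*Counting.* Let $D\in\mathcal D_X$ have center $s\in P$ and radius $r$, and suppose that it meets the band. Write $r/\rho=(1+\varepsilon)^h$ with real $h\ge0$. By (3), $r/\rho<8$, so
$$r/\rho-1\le(r/\rho)\ln(r/\rho)\le8h\varepsilon.$$
By (4), every user of the band in $D$ has $g_s(u)\le16h\varepsilon$.

Call such a user *forward* if $s_1\le t(u)_1$. Number the parts of the first partition along the band. Let $i$ and $j$ be the first and last parts containing forward users, and suppose $i<j$. The first user $v$ of each part after part $i$ satisfies $s_1\le t(v)_1$. By (5), the value of $g_s$ increases by more than $\varepsilon$ from each of these first users to the next. One more application of (5) shows that all users in part $j$ have $g_s\ge(j-i-1)\varepsilon$. Thus the forward users lie in at most $2+16h$ parts, which is also true if $i=j$. By symmetry, the other users of the band in $D$ lie in at most $2+16h$ parts of the second partition.

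Finally, $(1+\varepsilon)^\alpha\ge2$ gives $\rho^\alpha\le2^{-h}r^\alpha$. The values of $h$ for different bands differ by nonzero integers. Summing over the bands,
$$\sum b(T)\le2e^3r^\alpha\sum_{k\ge0}(18+16k)2^{-k}=O(p(D)).\qquad\square$$

**Lemma 6.** *The function $f_X$ has a scheme of cost $O(\log2\alpha)\,p_X$ for coplanar sensors, and of cost $O(\log^22\alpha)\,p_X$ in every fixed dimension.*

**Proof.** Divide $\mathcal D_X$ into $M=O(\alpha^{d+1})$ classes so that, within a class, centers are at distance at most $L/\alpha$ and radii differ by at most $L/\alpha$. In each class $G$, increase the radius of the smallest ball by $2L/\alpha$. The resulting ball $B_G$ contains every $D\in G$, and $p(B_G)\le e^2p(D)$ by (3). Let $x_G=\sum_{D\in G}x_D$.

Given $\theta$, take all $B_G$ with $x_G\ge\theta$. A user with $f_X(u)>\theta$ that remains uncovered receives weight more than $\theta/2$ from the classes with $\theta/(2M)<x_G<\theta$. Apply Lemma 1 to the balls of these classes, with weights $2x_G/\theta$. The cost of this scheme is at most
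$$\sum_{G:x_G>0}p(B_G)\left(x_G+\int_{x_G}^{2Mx_G}\frac{2Kx_G}{\theta}\,d\theta\right)\le e^2(1+2K\ln2M)\,p_X.$$
The two values of $K$ in Lemma 1 give the two bounds. $\square$

**Theorem 1.** *For monotone submodular penalties and all $\alpha\ge1$, Algorithm 1 is a polynomial time $(\lambda,1)$-algorithm with*

1. *$\lambda=O(1)$ for planar instances;*
2. *$\lambda=O(\log2\alpha)$ for instances with coplanar sensors;*
3. *$\lambda=O(\log^22\alpha)$ in every fixed dimension.*

*In the planar case it can be made deterministic.*

**Proof.** For these values of $\lambda$, Lemmas 4–6 give a scheme of cost at most $\lambda p(x)$ for every $x$. Since $R\subseteq\{f_x\le\theta\}$, Lemma 2 gives
$$\mathbb E[p(F)+\pi(R)]\le\lambda p(x)+\sum_T\pi(T)z_T\le\lambda p(F^*)+\pi(R^*).$$
In the planar case the scheme is deterministic and changes at only polynomially many values of $\theta$. We try all its outputs and keep the best. $\square$

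## 5. Lower Bounds

In this section $\alpha$ is fixed. An algorithm is *subexponential* if it makes $2^{o(n+m)}$ value queries on every run. It may be randomized, and its other computation is unrestricted.

A *gadget* consists of a user set $U_0$, a sensor set, and balls $D_1,\dots,D_k$. Let $A_t$ be the set of users lying in at least $t$ of these balls. Let $\kappa_t$ be the least power needed to cover $A_t$ by balls of arbitrary radii. Thus $\kappa_1\ge\dots\ge\kappa_{k+1}=0$.

**Lemma 7.** *If a subexponential $(\lambda,1+\delta)$-algorithm exists for instances made of far-apart translates of a gadget, then*
$$\lambda\sum_{i=1}^kp(D_i)\ge\sum_{t=1}^k\kappa_t-\delta k\kappa_1.\tag{6}$$

**Proof.** Fix a rational $\eta\in(0,1)$ and a large $N$ such that $q=\eta N$ is an integer. Translate the gadget along the first axis to make $N$ copies. Space them so that any ball reaching a user of another copy has power at least $N\kappa_1$. For a user set $T$, let $T_t$ be its intersection with the union of the copies of $A_t$.

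In each copy, independently choose one of $D_1,\dots,D_k$ uniformly at random. Call the resulting solution $(F^*,R^*)$. Put $b_t=(1-t/k+\eta)q$ and define
$$\psi_t(T)=\min\{q,|T_t|\},\qquad\psi_t^*(T)=\min\bigl\{q,\ |T_t\setminus R^*|+\min\{|T_t\cap R^*|,b_t\}\bigr\},$$
$$\pi=\frac Nq\sum_{t=1}^k(\kappa_t-\kappa_{t+1})\psi_t,\qquad\pi^*=\frac Nq\sum_{t=1}^k(\kappa_t-\kappa_{t+1})\psi_t^*.$$
Nonnegative combinations and truncations of monotone submodular functions are monotone submodular, so both are valid penalties.

*The hidden solution is cheap under $\pi^*$.* Since $\psi_t^*(R^*)\le b_t$, summation by parts gives
$$\pi^*(R^*)\le N\Bigl((1+\eta)\kappa_1-\frac1k\sum_t\kappa_t\Bigr),\qquad\mathbb E\,p(F^*)=\frac Nk\sum_ip(D_i).\tag{7}$$

*Every solution $(F,R)$ costs at least $(1-\eta)N\kappa_1$ under $\pi$.* We may assume that no ball reaches a user of another copy. Let $t\le k+1$ be the least index with $|R_t|<q$. Then $\pi(R)\ge N(\kappa_1-\kappa_t)$. The set $A_t$ is fully covered in at least $N-q$ copies, so $p(F)\ge(1-\eta)N\kappa_t$. Adding the two bounds proves the claim.

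*The penalties are hard to distinguish.* Fix $T$ and $t$, and fix a subset $T'\subseteq T_t$ of size $\psi_t(T)$. If $|T'\cap R^*|\le b_t$, then
$$\psi_t(T)\ge\psi_t^*(T)\ge\psi_t^*(T')=|T'|=\psi_t(T).$$
The number $|T'\cap R^*|$ is a sum of $N$ independent variables in $[0,|U_0|]$, and its mean is at most $(1-t/k)q$. Hoeffding's inequality and a union bound over $t$ give
$$\Pr[\pi^*(T)\ne\pi(T)]\le k\exp(-2\eta^4N/|U_0|^2).$$

Fix the random bits of the algorithm and run it on $\pi$. Its $2^{o(N)}$ queries and its output set $R$ do not depend on $F^*$. For large $N$, with probability at least $1-\eta$ the two penalties agree on all these sets. In that event the run on $\pi^*$ has the same output and the same cost. Its expected cost on $\pi^*$ is therefore at least $(1-\eta)^2N\kappa_1$. The guarantee of the algorithm and (7) imply
$$(1-\eta)^2\kappa_1\le\frac\lambda k\sum_ip(D_i)+(1+\delta)\Bigl((1+\eta)\kappa_1-\frac1k\sum_t\kappa_t\Bigr).$$
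Letting $\eta\to0$ gives $\lambda\sum_ip(D_i)\ge(1+\delta)\sum_t\kappa_t-\delta k\kappa_1$, which implies (6). $\square$

A small example illustrates the lemma.

**Theorem 2.** *For $\alpha\ge2$, every subexponential $(\lambda,1)$-algorithm for planar instances has $\lambda\ge2$.*

**Proof.** Put sensors at the three complex cube roots of unity $\omega$, each with its unit disk. Put users at $0$, at the three points $-\omega$, and at the three points $2\omega$. These users lie in three, two and one of the disks, respectively. All distances between users and sensors are at least $1$, so $\kappa_3\ge1$.

A single disk containing all the points $-\omega$ has radius at least $2$, so $\kappa_2\ge2$. A disk containing two of the points $2\omega$ has radius at least $\sqrt7$, so $\kappa_1\ge3$. By (6), $3\lambda\ge6$. $\square$

We now lift the users. Place the sensors on a circle. As a user approaches its center, longer and longer arcs of sensors become almost equally cheap for that user. On the plane, moving the user also changes the power it needs. A suitable height cancels this change, so arcs of many different lengths occur at the same power.

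**Lemma 8.** *Let $l\ge1$ be an integer with $16^l\le\alpha$, and let $k=2^l$. There is a gadget with coplanar sensors and $k$ balls such that*
$$p(D_i)\le\tfrac72,\qquad\kappa_1\le k,\qquad\sum_t\kappa_t\ge\tfrac38(l+2)k.$$
*Every user has height at most $\alpha^{-1/4}$ and distance at least $1$ from every sensor.*

**Proof.** Put the sensors at the $k$-th roots of unity in the horizontal plane. For $0\le j\le l$, let $\rho_j=4^{j-1}/\alpha<1$. *Level $j$* has one user for each $2^j$-th root of unity $\omega$, located above $\rho_j\omega$ at height
$$\sqrt{2\rho_j-\rho_j^2}\le\alpha^{-1/4}.$$
For this user $u$ and a sensor $s$,
$$|u-s|^2=1+\rho_j|\omega-s|^2.$$
Suppose that the shorter arc between $\omega$ and $s$ is a fraction $y2^{-j}$ of the circle. Comparing the chord with the arc gives $16y^24^{-j}\le|\omega-s|^2\le40y^24^{-j}$. Hence
$$1+\frac{4y^2}\alpha\le|u-s|^2\le1+\frac{10y^2}\alpha.\tag{8}$$
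Every user has a sensor with $y=0$. The $k$ unit balls therefore cover all users, and $\kappa_1\le k$.

Let $D_1,\dots,D_k$ be the balls of squared radius $1+5/(2\alpha)$ around the sensors. Each has power at most $e^{5/4}<7/2$. By (8), a user of level $j$ lies in the balls of all sensors with $y\le1/2$, and there are at least $2^{l-j}$ such sensors. Thus $A_t$ contains level $j$ whenever $t\le2^{l-j}$.

Consider any ball containing $a\ge1$ users of level $j$. One of them has $y\ge(a-1)/2$. By (8) and Bernoulli's inequality, the power of the ball is at least
$$\Bigl(1+\frac{(a-1)^2}\alpha\Bigr)^{\alpha/2}\ge1+\frac{(a-1)^2}2\ge\frac34a,$$
where the last step uses that $a$ is an integer. Covering level $j$ therefore needs power at least $\frac34\,2^j$.

For each $j<l$, the $2^{l-j-1}$ indices $t\in(2^{l-j-1},2^{l-j}]$ contribute at least $\frac38k$ to $\sum_t\kappa_t$. Level $l$ gives $\kappa_1\ge\frac34k$. Adding these contributions proves the lemma. $\square$

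**Theorem 3.** *Let $\alpha\ge1$, $0\le\delta\le1$ and $\mu=\min\{\alpha,1/\delta\}$, where $1/0=\infty$. For coplanar sensors and monotone submodular penalties, there is a randomized polynomial time $(O(1+\log\mu),1+\delta)$-algorithm. Every subexponential $(\lambda,1+\delta)$-algorithm has*
$$\lambda\ge\max\Bigl\{1,\ \frac1{40}\log_2\mu\Bigr\},$$
*even if each user $u$ has height at most $\alpha^{-1/4}r_u$.*

**Proof.** For the upper bound, use Theorem 1 if $\mu=\alpha$, and (2) otherwise.

A single user with a large penalty shows that $\lambda\ge1$, which settles the case $\mu<16$. Otherwise apply Lemma 8 with $l=\lfloor\log_{16}\mu\rfloor\ge1$. Then $\delta k\le2^l/16^l\le1/8$, and (6) gives
$$\tfrac72\lambda\ge\tfrac38(l+2)-\tfrac18.$$
Therefore $\lambda\ge(3l+5)/28\ge(l+1)/10\ge\frac1{40}\log_2\mu$. $\square$

Finally, we show that the second logarithm in Theorem 1 is almost necessary in higher dimensions. For $a,b,w\in\{0,1\}^l$ and $1\le i\le l$, say that $(i,w)$ *meets* $(a,b)$ if
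$$w_1\cdots w_i=a_1\cdots a_i\quad\text{and}\quad w_i\cdots w_l=b_i\cdots b_l.$$
There is exactly one such $(i,w)$ for each $i$ with $a_i=b_i$. Call $(a,b)$ *heavy* if $a$ and $b$ agree in at least $l/2$ positions.

**Lemma 9** (after [16]). *If every heavy pair is met by a member of a set $W$ of pairs $(i,w)$, then $|W|>l2^{l-2}$.*

**Proof.** Suppose that $|W|\le l2^{l-2}$. Consider two words $w,w'$ differing only in position $i$. Let $\sigma_i$ exchange them if $(i,w)$ or $(i,w')$ belongs to $W$, and fix them otherwise. This defines a permutation $\sigma_i$ of $\{0,1\}^l$.

Start from a uniformly random word $b$, apply $\sigma_1,\dots,\sigma_l$ in order, and call the result $a$. Every intermediate word is uniform, so the expected number of changed positions is at most $2|W|/2^l\le l/2$. Hence some outcome $(a,b)$ is heavy.

If $(i,w)$ meets this pair, then $w$ is the word to which $\sigma_i$ was applied, and $\sigma_i$ fixed it. Thus $(i,w)\notin W$, a contradiction. $\square$

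**Theorem 4.** *For $d\ge8$ and sufficiently large $\alpha$, every subexponential $(\lambda,1)$-algorithm in $\mathbb R^d$ has $\lambda=\Omega((\log\alpha/\log\log\alpha)^2)$.*

**Proof.** Let $l$ be the largest even integer with $48(l+2)^{4l+4}\le\alpha$. Then $l=\Theta(\log\alpha/\log\log\alpha)$, and we may assume $l\ge4$.

The $k=l4^l$ sensors are the triples $(i,w,z)$ with $1\le i\le l$ and $w,z\in\{0,1\}^l$. For $0\le j<l$, the users of level $j$ are the triples $(a,b,v)$ with $(a,b)$ heavy and $v\in\{0,1\}^j$. A sensor and a user are *incident* if $(i,w)$ meets $(a,b)$ and $v$ is a prefix of $z$. Each user of level $j$ is incident with at least $l2^{l-j-1}$ sensors. By Lemma 9, applied separately to each $v$, more than $l2^{l+j-2}$ sensors are needed to give every user of level $j$ an incident sensor.

We now realize the incidences by distances. Let $B=l+2$ and $\xi(v)=\sum_hv_hB^{-h}$. For binary words $v$ and $z$ with lengths $|v|\le|z|=l$, put
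$$H(v,z)=(B-1)^2B^{2|v|}\bigl(\xi(z)-\xi(v)\bigr)^2.$$
Summing a geometric series shows that $H(v,z)\le1$ if $v$ is a prefix of $z$, and $H(v,z)\ge(B-2)^2=l^2$ otherwise. For $u=(a,b,v)$ and $s=(i,w,z)$, define
$$J(u,s)=H(w_1\cdots w_i,\,a)+H(w_l\cdots w_i,\,b_l\cdots b_1)+H(v,z).$$
Then $0\le J\le3$ for incident pairs, and $J\ge l^2$ for all other pairs.

Expanding any one of the three squares gives two products of a user quantity with a sensor quantity, and a nonnegative term depending on only one side. Hence
$$J(u,s)=\langle V_u,V_s\rangle+c_u+c_s,$$
where $c_u,c_s\ge0$ and the vectors $V_u,V_s\in\mathbb R^6$ have entries of absolute value at most $2B^{2l+2}$. Their squared norms are at most $\alpha/2$. So we can place $u$ at $(V_u/\sqrt\alpha,h_u,0)$ and $s$ at $(-V_s/\sqrt\alpha,0,h_s)$ in $\mathbb R^8$, where
$$h_u^2=\frac12+\frac{2c_u-|V_u|^2}\alpha,\qquad h_s^2=\frac12+\frac{2c_s-|V_s|^2}\alpha.$$
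This gives $|u-s|^2=1+2J(u,s)/\alpha$.

Let $D_1,\dots,D_k$ be the balls of squared radius $1+6/\alpha$ around the sensors. Each contains all users incident with its center and has power at most $e^3$. Any ball containing a user has power at least $1$. Any ball containing a user not incident with its center has power at least
$$(1+2l^2/\alpha)^{\alpha/2}\ge2^{l^2}\ge k.$$
Covering level $j$ therefore needs power at least $l2^{l+j-2}$.

This bounds $\kappa_t$ from below for each of the $l2^{l-j-2}$ indices $t\in(l2^{l-j-2},l2^{l-j-1}]$. Summing over $0\le j<l$ gives $\sum_t\kappa_t\ge l^2k/16$. By (6), $\lambda\ge l^2/(16e^3)$. $\square$

## 6. Conclusions

For monotone submodular penalties, the planar $O(\alpha)$ guarantee can be improved to an absolute constant on the power with no loss on the penalty. In the value oracle model, this constant cannot be below $2$ when $\alpha\ge2$. Once the users may leave the plane of the sensors, the optimal factor is $\Theta(\log\alpha)$ for large $\alpha$.

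Our planar constant is large and has not been optimized, and its best value remains open. For arbitrary positions in dimensions $3$ to $7$, our results leave the optimal factor between $\Omega(\log\alpha)$ and $O(\log^2\alpha)$.
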